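\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks[4]

\begin{document}

\title{\LARGE \bf Real-Time Cooperative MPC by Averaged ALADIN: An Explicit Stability Threshold and the Exact Worst-Case Closed-Loop Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies cooperative Model Predictive Control (MPC) of linear networks with relaxed, recentered logarithmic barriers, when only $\bar\ell$ ALADIN iterations with exactly solved subproblems are available per sample. Jiang et al.\ recently proved stability above a threshold on $\bar\ell$ whose constants are hard to compute. We rescale their metric, change the initialization, and apply a geometrically weighted average of the iterates. Let $\kappa$ be the local condition number of the stage cost, let $\theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and assume a separable quadratic terminal Lyapunov function whose weight is at most $p$ times the state weight. The closed loop is then globally exponentially stable if $\cosh^2(\bar\ell\theta)>p$. With a standard comparison against the previous plan, it is stable for every $\bar\ell\geq1$, and its nominal cost is at most $\coth^2(\bar\ell\theta)$ times the optimal MPC value. An explicit region without constraint violations follows. Over networks of arbitrary size, this cost factor is exact for every $\kappa$ and $\bar\ell$. No scheme that is coordinated by $\bar\ell$ coupled quadratic programs and treats interchangeable subsystems alike can improve it, whichever local Hessians it uses.
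\end{abstract}

\section{Introduction}
\label{sec::intro}

Model predictive control (MPC) of a large network requires the solution of a large optimization problem at every sampling time. Distributed solvers split this problem into small ones, but the sampling period leaves room for only a few coordination rounds. Stability under a finite iteration budget has been established for first-order solvers~\cite{Liao,Belgioioso} and, locally, for decentralized nonlinear MPC~\cite{Stomberg}. For the Augmented Lagrangian based Alternating Direction Inexact Newton (ALADIN) method~\cite{Houska2016,Houska2017}, such results were obtained in~\cite{JiangParallel,Shi}. Above its stability threshold, \cite{JiangParallel} also bounds the closed-loop cost, with constants that depend on the whole plant.

Jiang, Fedorov\'a, Schwan, Oravec, and Jones~\cite{Source} recently combined ALADIN with the relaxed recentered logarithmic barrier (RRLB) functions of~\cite{FellerTAC} and split the problem in both time and space. Their main result, \cite[Theorem~3]{Source}, gives asymptotic stability when the number $\bar\ell$ of iterations per sample exceeds a threshold. That threshold involves sensitivity constants of the centralized value function, which are hard to evaluate, and an assumed bound on the primal-dual solution. With the contraction factor derived there, it contains a factor of order $\delta^{-4}$, where $\delta$ is the relaxation parameter of the barrier. The existence of a region without constraint violations is left open in~\cite{Source}.

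This paper determines what a given budget can guarantee. We modify the controller of~\cite{Source} without changing the type or number of its subproblems, which we also assume to be solved exactly. Let $\kappa=1+\mathcal O(\delta^{-2})$ be the local condition number defined in~\eqref{eq::kappa} and let $\theta\approx2/\sqrt\kappa$ be as in~\eqref{eq::theta}. Under the terminal cost condition of~\cite{Source}, with terminal weight $P\preceq pQ$, we prove the following.
\begin{enumerate}[leftmargin=14pt]
\item The optimal value function is a global Lyapunov function if $\cosh^2(\bar\ell\theta)>p$. This threshold is computed from local weights alone, and it is $\mathcal O(\delta^{-1}\log(1/\delta))$ for a fixed plant and a suitably scaled $P$.
\item If each new plan is compared with the previous one, the loop is exponentially input-to-state stable for every $\bar\ell\geq1$. Its nominal cost is at most $\coth^2(\bar\ell\theta)$ times the optimal MPC value, whatever the dynamics, the horizon, and the size of the network. The nominal loop satisfies all constraints from an explicit set of initial states.
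\item Over networks of arbitrary size, the factor $\coth^2(\bar\ell\theta)$ is the smallest possible among all schemes that are coordinated by $\bar\ell$ coupled quadratic programs (QPs) and treat interchangeable subsystems alike.
\end{enumerate}

Several ingredients are known. ALADIN with a fixed metric is a Peaceman--Rachford splitting, whose best scaling and tight contraction factor $e^{-\theta}$ are due to Giselsson and Boyd~\cite{Giselsson}; see~\cite{Briceno} for a recent extension. Averages of its iterates are analyzed in~\cite{Davis,Chen}. Falling back on the shifted plan goes back to~\cite{Scokaert}. Feller and Ebenbauer~\cite{FellerAnytime} used the shifted plan to prove that centralized RRLB-based MPC with a descent method is stable for any number of iterations. Their cost and violation bounds depend on the cost of the initial plan, and we reuse their argument for constraint satisfaction. Our worst-case network combines Nesterov's chain function~\cite{Nesterov} with an indistinguishability argument of the kind used for anonymous networks~\cite{Angluin}. Related lower bounds in oracle models are given in~\cite{DroriTaylor} for first-order methods and in~\cite{Arjevani} for second-order methods on finite sums. To our knowledge, the inequality of Theorem~\ref{thm::solver}, the resulting closed-loop constants, and their exactness at every finite budget are new.

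Section~\ref{sec::prelim} recalls RRLB-based MPC and analyzes the averaged solver. Section~\ref{sec::RTI} presents the controller and the main result, Theorem~\ref{thm::main}. Section~\ref{sec::example} constructs the worst-case network, and Section~\ref{sec::conclusion} concludes. All proofs are in the appendices.

\textit{Notations:} We write $\|x\|_S^2=x^\top Sx$, $\langle x,y\rangle=x^\top y$, and $z_+=\max\{z,0\}$. The operators $\diag$ and $\col$ form block-diagonal matrices and stacked vectors. The conjugate and the subdifferential of a convex function $\varphi$ are $\varphi^*$ and $\partial\varphi$. Predicted states are $x_k$ and closed-loop states are $x(t)$. Unlike in~\cite{Source}, $\kappa$ denotes a condition number.

\section{Preliminaries}
\label{sec::prelim}

We first fix the MPC problem. We then state the averaged ALADIN method for general separable convex programs and bound its suboptimality after any number of iterations.

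\subsection{Relaxed Barrier Based MPC}

The plant is the linear time-invariant (LTI) system
\begin{equation}
\label{eq::plant}
x(t+1)=Ax(t)+Bu(t)+\omega(t),
\end{equation}
where $\omega$ is an unknown disturbance. The case $\omega=0$ is called nominal. The constraints are $G^{\mathrm x}x\leq d^{\mathrm x}$ and $G^{\mathrm u}u\leq d^{\mathrm u}$, with positive barrier weights $w^{\mathrm x}$ and $w^{\mathrm u}$. We denote the rows of $\diag(G^{\mathrm x},G^{\mathrm u})$ by $G_r$, and the corresponding bounds and weights by $d_r$ and $w_r$. As in~\cite{FellerTAC,Source}, let $b_\delta(z)=-\ln z$ for $z>\delta$ and
\[
b_\delta(z)=\tfrac12\big((z/\delta-2)^2-1\big)-\ln\delta\quad\text{for }z\leq\delta .
\]
With $Q,R\succ0$, $\xi>0$, and $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, the stage cost is $L=l+\xi\widetilde b$, where
\[
\widetilde b(x,u)=\sum_r w_r\big(b_\delta(d_r-G_r\col(x,u))+\ln d_r\big).
\]
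It splits as $L(x,u)=L^{\mathrm x}(x)+L^{\mathrm u}(u)$ into the terms that belong to the state and to the input. For $P\succ0$, the MPC problem is
\begin{equation}
\label{eq::mpc}
\begin{aligned}
V(x_0)=\min_{x,u}\;\;&\|x_N\|_P^2+\sum_{k=0}^{N-1}L(x_k,u_k)\\
\text{s.t.}\;\;&x_{k+1}=Ax_k+Bu_k,\quad 0\leq k<N .
\end{aligned}
\end{equation}

\begin{Assumption}
\label{ass::barrier}
The barrier is recentered, that is, $0<\delta\leq d_r$ for all $r$ and $\sum_r w_rG_r/d_r=0$. At least one row $G_r$ is nonzero.
\end{Assumption}

Under this assumption,
\begin{equation}
\label{eq::beta}
\begin{aligned}
\widetilde b(x,u)&=\sum_r w_r\,\widetilde b_r(G_r\col(x,u)),\\
\widetilde b_r(z)&=b_\delta(d_r-z)+\ln d_r-z/d_r .
\end{aligned}
\end{equation}
Each $\widetilde b_r$ is twice continuously differentiable, with $\widetilde b_r(0)=\widetilde b_r'(0)=0$ and $0\leq\widetilde b_r''\leq\delta^{-2}$. In particular, $\widetilde b_r\geq0$. Define
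\[
\widetilde Q=Q+\tfrac{\xi}{2\delta^2}(G^{\mathrm x})^\top\diag(w^{\mathrm x})G^{\mathrm x},
\]
and define $\widetilde R$ in the same way from $R$, $G^{\mathrm u}$, and $w^{\mathrm u}$. Then
\begin{subequations}
\label{eq::curvature}
\begin{gather}
2\diag(Q,R)\preceq\nabla^2L\preceq2\diag(\widetilde Q,\widetilde R),\\
l(x,u)\leq L(x,u)\leq\|x\|_{\widetilde Q}^2+\|u\|_{\widetilde R}^2 .
\end{gather}
\end{subequations}

\subsection{Distributed Convex Programming with Averaging}

Consider the separable program
\begin{equation}
\label{eq::nlp}
f_{\mathrm{opt}}=\min_y\;f(y)=\sum_n f_n(y_n)\quad\text{s.t.}\quad Dy=e\;\mid\lambda ,
\end{equation}
where $Dy=\sum_nD_ny_n$ and $\lambda$ is the multiplier. Its dual function is
\[
f_{\mathrm d}(\lambda)=\min_y\;f(y)+\lambda^\top(Dy-e).
\]

\begin{Assumption}
\label{ass::nlp}
The matrix $D$ has full row rank, and $f$ is twice continuously differentiable. The metric $H=\diag(H_n)\succ0$ and the number $\kappa>1$ satisfy $\kappa^{-1/2}H\preceq\nabla^2f\preceq\kappa^{1/2}H$.
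\end{Assumption}

Throughout the paper,
\begin{equation}
\label{eq::theta}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\theta=\ln\frac1\rho\;\geq\;\frac2{\sqrt\kappa}.
\end{equation}
Steps~1) and~2) of Algorithm~\ref{alg::solver} are the convex ALADIN iteration of~\cite{Houska2017,Source}. We make two changes. The primal starting point is determined by the multiplier, and the output is an average of the QP solutions with weights proportional to $\rho^{-2\ell}$.

\begin{algorithm}[htbp]
\caption{Averaged ALADIN for Problem~\eqref{eq::nlp}.}
\label{alg::solver}
\textbf{Initialization:} given $\lambda^1$, set $\hat y^0=0$ and, in parallel,
\[
\bar y_n^1=\argmin_{y_n}\;f_n(y_n)+(\lambda^1)^\top D_ny_n .
\]
\textbf{For} $\ell=1,2,\ldots$
\begin{enumerate}[leftmargin=14pt]
\item Compute in parallel
\[
y_n^\ell=\argmin_{y_n}f_n(y_n)+(\lambda^\ell)^\top D_ny_n+\tfrac12\|y_n-\bar y_n^\ell\|_{H_n}^2 .
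\]
\item Let $\bar y^{\ell+1}$ solve the coupled QP
\[
\min_{\bar y}\;\tfrac12\|\bar y-2y^\ell+\bar y^\ell\|_H^2\quad\text{s.t.}\quad D\bar y=e\;\mid\Delta\lambda,
\]
and set $\lambda^{\ell+1}=\lambda^\ell+\Delta\lambda$.
\item Update the output
\[
\hat y^\ell=\hat y^{\ell-1}+\frac{1-\rho^2}{1-\rho^{2\ell}}\big(\bar y^{\ell+1}-\hat y^{\ell-1}\big).
\]
\end{enumerate}
\end{algorithm}

\begin{Theorem}
\label{thm::solver}
Let Assumption~\ref{ass::nlp} hold. For every $\lambda^1$ and every $\ell\geq1$, the output of Algorithm~\ref{alg::solver} satisfies $D\hat y^\ell=e$ and
\begin{equation}
\label{eq::gap}
f(\hat y^\ell)-f_{\mathrm{opt}}\;\leq\;\frac{f_{\mathrm{opt}}-f_{\mathrm d}(\lambda^1)}{\sinh^2(\ell\theta)} .
\end{equation}
In particular, if $f_{\mathrm d}(\lambda^1)\geq0$, then $f(\hat y^\ell)\leq\coth^2(\ell\theta)\,f_{\mathrm{opt}}$.
\end{Theorem}

The proof, in Appendix~\ref{app::solver}, has two parts. First, the initial dual gap is written exactly as a sum of nonnegative terms along the iteration. Second, Jensen's inequality and the Fenchel--Young inequality between all pairs of iterates bound $f(\hat y^\ell)$ by the same terms. This way of combining inequalities is familiar from performance estimation~\cite{DroriTeboulle}.

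\begin{Remark}
The contraction estimate of~\cite{Giselsson}, combined with smoothness of $f$, bounds the last iterate as in~\eqref{eq::gap} with a factor of order $\kappa\rho^{2\ell}$. The factor in~\eqref{eq::gap} is $4\rho^{2\ell}/(1-\rho^{2\ell})^2$. A fixed relative accuracy is therefore certified after $\mathcal O(\sqrt\kappa)$ instead of $\mathcal O(\sqrt\kappa\log\kappa)$ iterations. For $\ell=1$, the number $\coth^2\theta=(\kappa+1)^2/(4\kappa)$ is the constant of the classical Kantorovich inequality.
\end{Remark}

\section{Real-Time Distributed MPC Scheme}
\label{sec::RTI}

Theorem~\ref{thm::solver} bounds the cost of a dynamically feasible trajectory. It can therefore be inserted into the usual MPC descent argument, with no sensitivity analysis of the value function. This section carries this out for networks.

\subsection{Network Structure and Terminal Cost}

The plant consists of $M$ subsystems that are coupled through $A$. The matrices $B$, $Q$, $R$, $P$, $G^{\mathrm x}$, and $G^{\mathrm u}$ are block diagonal, with one block per subsystem. A subsystem need not have constraints. We define
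\begin{subequations}
\begin{align}
\label{eq::kappa}
\kappa&=\max_i\max\big\{\lambda_{\max}(Q_i^{-1}\widetilde Q_i),\,\lambda_{\max}(R_i^{-1}\widetilde R_i)\big\},\\
\label{eq::p}
p&=\max_i\lambda_{\max}(Q_i^{-1}P_i).
\end{align}
\end{subequations}
The local condition number $\kappa>1$ does not involve $A$, $B$, $P$, or $N$, and $\kappa-1$ is proportional to $\xi/\delta^2$.

\begin{Assumption}
\label{ass::terminal}
There is a gain $K$ such that $A_K=A+BK$ satisfies $A_K^\top PA_K-P\preceq-\widetilde Q-K^\top\widetilde RK$.
\end{Assumption}

This is the sum over all subsystems of the conditions imposed in the terminal cost design of~\cite[Section~III-B]{Source}, which builds on~\cite{Conte}. We use nothing else from that design. Inserting $u_k=Kx_k$ into~\eqref{eq::mpc} and using~\eqref{eq::curvature} gives
\begin{equation}
\label{eq::Vbounds}
\|x\|_Q^2\leq V(x)\leq\|x\|_P^2\leq p\|x\|_Q^2 .
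\end{equation}

\subsection{Real-Time Controller}

We call $y=\col(u_0,x_1,u_1,\ldots,u_{N-1},x_N)$ a plan. Let $f(y)$ be the objective of~\eqref{eq::mpc} without the constant $L^{\mathrm x}(x_0)$, and write the dynamics as $Dy=e$. The function $f$ is separable over subsystems and stages, and
\[
f_{\mathrm{opt}}=V(x_0)-L^{\mathrm x}(x_0),\qquad f_{\mathrm d}(0)=f(0)=0 .
\]
Since $x_{k+1}$ enters the $k$-th equation through an identity block, $D$ has full row rank. By~\eqref{eq::curvature}, Assumption~\ref{ass::nlp} holds with
\begin{equation}
\label{eq::H}
H=2\sqrt\kappa\,\diag(R,Q,R,\ldots,Q,R,P).
\end{equation}

The controller may also use its previous plan. Let $(x_k,u_k)$ be the plan selected at time $t-1$, extended by $u_N=Kx_N$ and $x_{N+1}=A_Kx_N$. At time $t$, the disturbance $\omega=\omega(t-1)=x(t)-x_1$ is known. The shifted plan $\tilde y$ with
\begin{equation}
\label{eq::shift}
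\tilde x_k=x_{k+1}+A_K^k\omega,\qquad\tilde u_k=u_{k+1}+KA_K^k\omega
\end{equation}
satisfies the dynamics from $\tilde x_0=x(t)$. Algorithm~\ref{alg::mpc} states the controller. The sign test in Step~1) takes the place of the rescaling in~\cite{JiangParallel,Source}, so no bound on the primal-dual solution has to be known.

\begin{algorithm}[htbp]
\caption{Real-time cooperative MPC with averaging.}
\label{alg::mpc}
\textbf{Initialization:} choose $\bar\ell\geq1$ and set $H$ as in~\eqref{eq::H}.\\
\textbf{Online:} for $t=0,1,\ldots$
\begin{enumerate}[leftmargin=14pt]
\item Measure $x_0=x(t)$. Take any guess $\lambda^1$, such as zero or the shifted previous multiplier. If $f_{\mathrm d}(\lambda^1)<0$, set $\lambda^1=0$.
\item Run $\bar\ell$ iterations of Algorithm~\ref{alg::solver} and set $y(t)=\hat y^{\bar\ell}$.
\item If $t\geq1$ and $f(\tilde y)<f(y(t))$, set $y(t)=\tilde y$.
\item Apply the first input of $y(t)$ as $u(t)$.
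\end{enumerate}
\end{algorithm}

\subsubsection{Closed-Loop Stability and Cost}
The following theorem is our main result.

\begin{Theorem}
\label{thm::main}
Let Assumptions~\ref{ass::barrier} and~\ref{ass::terminal} hold, let $\bar\ell\geq1$, and set $\gamma=\coth(\bar\ell\theta)$. For every $x(0)$, system~\eqref{eq::plant} under Algorithm~\ref{alg::mpc} has the following properties.
\begin{enumerate}[leftmargin=15pt]
\item[a)] With or without Step~3), the nominal loop satisfies
\begin{equation}
\label{eq::descent}
V(x(t+1))\leq\gamma^2\big(V(x(t))-\|x(t)\|_Q^2\big).
\end{equation}
Thus $V$ decreases strictly at every state $x$ with $V(x)<\cosh^2(\bar\ell\theta)\|x\|_Q^2$. If
\begin{equation}
\label{eq::threshold}
\bar\ell>\frac{\arcosh\sqrt p}{\theta},
\end{equation}
then $V$ contracts by the factor $\gamma^2(1-1/p)<1$ at every step, and the origin is globally exponentially stable.
\item[b)] With Step~3), for every $\bar\ell\geq1$ and every disturbance,
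\[
\|x(t)\|_Q\leq\gamma\sqrt p\,\nu^t\|x(0)\|_Q+\sum_{k=0}^{t-1}\nu^{t-1-k}\|\omega(k)\|_P ,
\]
where $\nu=\sqrt{1-1/(\gamma^2p)}<1$.
\item[c)] With Step~3), for every $\bar\ell\geq1$, the nominal loop satisfies
\begin{equation}
\label{eq::cost}
\sum_{t=0}^\infty L(x(t),u(t))\leq\coth^2(\bar\ell\theta)\,V(x(0)).
\end{equation}
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app::main}. Part~a) is the counterpart of~\cite[Theorem~3]{Source}. It concerns the modified controller, and we make no new claim about the unmodified algorithm of~\cite{Source}.

\begin{Remark}
By~\eqref{eq::theta} and $\arcosh\sqrt p<\ln(2\sqrt p)$, condition~\eqref{eq::threshold} holds whenever
\[
\bar\ell\geq\tfrac14\sqrt\kappa\,\ln(4p).
\]
This bound does not involve $N$, and it depends on the network only through the local weights. If $P_0$ satisfies Assumption~\ref{ass::terminal} for $\delta=\delta_0$, then $(\delta_0/\delta)^2P_0$ satisfies it for every $\delta\leq\delta_0$. With this choice, the threshold is $\mathcal O(\delta^{-1}\log(1/\delta))$.
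\end{Remark}

\subsubsection{Constraint Satisfaction Guarantees}
Let $\|x\|_{P_{\mathrm{uc}}}^2$ be the optimal infinite-horizon cost for the stage cost $l$ without constraints, and define
\[
E(x)=\gamma^2V(x)-\|x\|_{P_{\mathrm{uc}}}^2,\qquad
\bar E=\xi\min_r w_r\Big(\frac12+\ln\frac{d_r}\delta\Big).
\]
Assumption~\ref{ass::barrier} gives $\bar E>0$.

\begin{Proposition}
\label{prop::constraints}
In the setting of Theorem~\ref{thm::main}\,c), let $\varsigma=G_r\col(x(t),u(t))-d_r$ for some time $t$ and row $r$. If $\varsigma\geq0$, then
\begin{equation}
\label{eq::violation}
\frac{\varsigma^2}{2\delta^2}+\frac12+\ln\frac{d_r}\delta\leq\frac{E(x(0))}{\xi w_r}.
\end{equation}
Hence all constraints hold strictly at all times if $E(x(0))<\bar E$, and in particular if $x(0)^\top(\gamma^2P-P_{\mathrm{uc}})x(0)<\bar E$.
\end{Proposition}

The proof in Appendix~\ref{app::constraints} applies the argument of~\cite{FellerTAC,FellerAnytime} to~\eqref{eq::cost}. It gives, for every finite budget, a region of the kind that was missing in~\cite{Source}.

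\subsubsection{Implementation Details}
The metric~\eqref{eq::H} is a scalar multiple of the one in~\cite{Source}, so the coupled QP is solved with the same precomputed Riccati gains. The initialization of Algorithm~\ref{alg::solver} gives $y^1=\bar y^1$ and thus replaces the first decoupled solve. It also provides $f_{\mathrm d}(\lambda^1)$, and after a reset one simply has $\bar y^1=0$. Each sample therefore takes $\bar\ell$ rounds of decoupled problems and $\bar\ell$ coupled QPs. Steps~1) and~3) of Algorithm~\ref{alg::mpc} each need one network-wide scalar sum, and~\eqref{eq::shift} needs one forward simulation. As in the analysis of~\cite{Source}, the coupled QP is solved exactly by a coordinator.

\section{A Worst-Case Example}
\label{sec::example}

This section shows that the constant in~\eqref{eq::cost} cannot be lowered, even if the subsystems update their Hessians freely. We first specify the competing schemes. A \emph{symmetry} of a network is a permutation of its subsystems that leaves the dynamics, the weights, and the constraints unchanged.

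\begin{Definition}
\label{def::scheme}
A controller is a \emph{symmetric $\bar\ell$-round scheme} if it computes $u(0)$ as follows.
\begin{enumerate}[leftmargin=15pt]
\item[a)] In each of $\bar\ell$ rounds, every subsystem submits a strictly convex quadratic function of its own part of the plan. The coordinator minimizes the sum of these models subject to $Dy=e$ and returns to each subsystem its part of the minimizer. After the last round, each subsystem chooses its input.
\item[b)] At any time, the coordinator may broadcast an arbitrary message, the same to all subsystems.
\item[c)] The \emph{record} of a subsystem consists of its initial state, the vectors returned to it, and all broadcasts. Its models and its input are functions of its record. These functions may be designed with full knowledge of the network, but two subsystems that are mapped to each other by a symmetry use the same functions.
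\end{enumerate}
The inputs at times $t\geq1$ are unrestricted.
\end{Definition}

By stationarity, the block of $D^\top\lambda$ that belongs to a subsystem, for the multiplier $\lambda$ of the QP, is the negative gradient of its model at the returned point. It is thus determined by the record. Consequently, Algorithm~\ref{alg::mpc} with $\lambda^1=0$ at $t=0$ is such a scheme. So are, when started from zero, ALADIN with exact or local quasi-Newton Hessians and Newton's method with a global line search.

\textit{The network.} Fix $\kappa>1$, an even number $n\geq2$, $q>0$, and $\epsilon\in(0,1/2)$. Take a complete $n$-ary tree of height $\bar\ell+1$ and delete its root. The leaves form level $0$, and the $n$ nodes of level $\bar\ell$ count as siblings. The children of a node $v$ are $v1,\ldots,vn$. Let $\Sigma$ be the set of all $\sigma\in\{-1,1\}^n$ with $\sum_j\sigma_j=0$. There are three kinds of subsystems, each with its own scalar input $u$.
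\begin{itemize}[leftmargin=12pt]
\item Each leaf $v$ carries a \emph{source} with $a_v^+=u$ and $\zeta_v^+=a_v$. Its stage cost is $qa_v^2+\epsilon\zeta_v^2+u^2$.
\item Each other node $v$ carries a \emph{relay} with $\zeta_v^+=u$ and stage cost $\epsilon(\zeta_v^2+u^2)$.
\item Each such node also carries one \emph{gate} for every $\sigma\in\Sigma$, with quadratic cost $z_{v,\sigma}^2+u^2$ and dynamics
\begin{align*}
z_{v,\sigma}^+&=[T\zeta]_{v,\sigma}+\epsilon u,\\
[T\zeta]_{v,\sigma}&=|\Sigma|^{-1/2}\Big(\sum_{j=1}^n\sigma_j\zeta_{vj}-\zeta_v\Big).
\end{align*}
\end{itemize}
The only constraints are $-\delta\leq z_{v,\sigma}\leq\delta(1-\epsilon)/\epsilon$. The lower bound has barrier weight $\epsilon\bar w$ and the upper bound has weight $(1-\epsilon)\bar w$, where $\bar w=2\delta^2(\kappa-1)/\xi$.

Assumption~\ref{ass::barrier} holds, and the condition number~\eqref{eq::kappa} equals $\kappa$. Assumption~\ref{ass::terminal} holds with $K=0$ and a diagonal $P$ whose entries are $\kappa$ on $z$, $p_\zeta=\epsilon+\kappa\|T\|^2$ on $\zeta$, and $q+p_\zeta$ on $a$. Every state is reachable from the origin in two steps, so the network is controllable. The initial state is $a_{v_0}(0)=s>0$ at one leaf $v_0$, with all other entries zero.

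To keep the gate costs low, the relays on the path from $v_0$ to the top level should act while their siblings stay at rest. However, this path is revealed at a rate of at most one level per round.

\begin{Lemma}
\label{lem::symmetry}
For this network and initial state, every symmetric $\bar\ell$-round scheme applies the same input at $t=0$ to all relays of level $\bar\ell$.
\end{Lemma}

The proof is in Appendix~\ref{app::symmetry}. Evaluating the cost of this restriction in Appendix~\ref{app::lower} gives the following result.

\begin{Theorem}
\label{thm::lower}
Fix $\kappa>1$, $\delta,\xi>0$, $N\geq3$, and $\bar\ell\geq1$. In each case below, the parameters $n,q,\epsilon,s$ can be chosen so that the statement holds for the nominal loop of every symmetric $\bar\ell$-round scheme.
\begin{enumerate}[leftmargin=15pt]
\item[a)] Given $\Gamma<\coth^2(\bar\ell\theta)$, we have
\[
\sum_{t=0}^\infty L(x(t),u(t))>\Gamma\,V(x(0)).
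\]
\item[b)] Given $p'>\cosh^2(\bar\ell\theta)$, we have $V(x(0))\leq p'\|x(0)\|_Q^2$ and yet $V(x(1))>V(x(0))$.
\end{enumerate}
\end{Theorem}

Theorems~\ref{thm::main} and~\ref{thm::lower} show that $\coth^2(\bar\ell\theta)$ is the exact worst-case cost ratio of Algorithm~\ref{alg::mpc} started from $\lambda^1=0$, and that it is the minimax ratio over all symmetric schemes. For these schemes, the smallest budget that guarantees a ratio of at most $1+\varepsilon$ on all networks with condition number $\kappa$ is $\lceil\arsinh(\varepsilon^{-1/2})/\theta\rceil$. The table evaluates this formula.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccc|}
\hline
Cost ratio & $\kappa=10$ & $\kappa=10^2$ & $\kappa=10^4$\\\hline
$2$ & 2 & 5 & 45\\
$1.1$ & 3 & 10 & 94\\
$1.01$ & 5 & 15 & 150\\\hline
\end{tabular}
\end{center}

\begin{Remark}
The example grows exponentially with $\bar\ell$, and its initial state is large. Theorem~\ref{thm::lower} therefore concerns guarantees that are uniform in the network and in the state. Part~b) shows that the pointwise descent condition in Theorem~\ref{thm::main}\,a) is sharp. It does not say that~\eqref{eq::threshold} is necessary for stability.
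\end{Remark}

\section{Conclusion}
\label{sec::conclusion}

A rescaled metric, a dual starting point, and geometric averaging give real-time ALADIN for RRLB-based MPC a stability threshold that is computed from local weights. With a comparison against the shifted plan, every budget is stabilizing, a region without constraint violations is available, and the nominal cost ratio is at most $\coth^2(\bar\ell\theta)$. Over networks of arbitrary size, no symmetric scheme with the same number of coupled QPs guarantees a smaller ratio. The analysis assumes exact subproblem solutions. Inexact decentralized coordination, and the best ratio for networks of bounded size or degree, are not treated here.

\begin{thebibliography}{99}
\bibitem{Liao} D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' arXiv:2009.12294, 2020.
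\bibitem{Belgioioso} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, N.~Pelzmann, J.~Lygeros, and F.~D\"orfler, ``Stability and robustness of distributed suboptimal model predictive control,'' arXiv:2211.07341, 2022.
\bibitem{Stomberg} G.~Stomberg, A.~Engelmann, M.~Diehl, and T.~Faulwasser, ``Decentralized real-time iterations for distributed NMPC,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{Houska2016} B.~Houska, J.~Frasch, and M.~Diehl, ``An augmented Lagrangian based algorithm for distributed nonconvex optimization,'' \emph{SIAM J. Optim.}, vol.~26, no.~2, 2016.
\bibitem{Houska2017} B.~Houska, D.~Kouzoupis, Y.~Jiang, and M.~Diehl, ``Convex optimization with ALADIN,'' Optimization Online preprint, 2017.
\bibitem{JiangParallel} Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica, ``Parallel explicit model predictive control,'' arXiv:1903.06790, 2019.
\bibitem{Shi} J.~Shi, Y.~Jiang, J.~Oravec, and B.~Houska, ``Parallel MPC for linear systems with state and input constraints,'' arXiv:2207.00037, 2022.
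\bibitem{Source} Y.~Jiang, K.~Fedorov\'a, R.~Schwan, J.~Oravec, and C.~N. Jones, ``Distributed real-time cooperative model predictive control,'' arXiv preprint, October 2026.
\bibitem{FellerTAC} C.~Feller and C.~Ebenbauer, ``Relaxed logarithmic barrier function based model predictive control of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, 2017.
\bibitem{Giselsson} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.
\bibitem{Briceno} L.~Brice\~no-Arias and F.~Rold\'an, ``Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting,'' arXiv:2601.12190, 2026.
\bibitem{Davis} D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.
\bibitem{Chen} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao, ``Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems,'' arXiv:2501.07807, 2025.
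\bibitem{Scokaert} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~3, 1999.
\bibitem{FellerAnytime} C.~Feller and C.~Ebenbauer, ``A stabilizing iteration scheme for model predictive control based on relaxed barrier functions,'' \emph{Automatica}, vol.~80, 2017.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Angluin} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. 12th ACM Symp. Theory of Computing}, 1980.
\bibitem{DroriTaylor} Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' arXiv:2101.09740, 2021.
\bibitem{Arjevani} Y.~Arjevani and O.~Shamir, ``Oracle complexity of second-order methods for finite-sum problems,'' arXiv:1611.04982, 2016.
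\bibitem{DroriTeboulle} Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: a novel approach,'' \emph{Math. Program.}, vol.~145, 2014.
\bibitem{Conte} C.~Conte, C.~N. Jones, M.~Morari, and M.~N. Zeilinger, ``Distributed synthesis and stability of cooperative distributed model predictive control for linear systems,'' \emph{Automatica}, vol.~69, 2016.
\bibitem{Bauschke} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm::solver}}
\label{app::solver}

Fix $\ell$ and write $h=\sqrt\kappa=\frac{1+\rho}{1-\rho}$, $c_j=\rho^{-2j}$, $c=c_\ell$, and
\[
W=\sum_{j=1}^\ell c_j=\frac{c-1}{1-\rho^2}.
\]
By induction, $\hat y^\ell=W^{-1}\sum_{j=1}^\ell c_j\bar y^{j+1}$, so $D\hat y^\ell=e$.

The substitution $y\mapsto H^{1/2}y$ reduces the claim to $H=I$. Let $(y^\star,\lambda^\star)$ be the primal-dual solution of~\eqref{eq::nlp}. Replace $f(y)$ by $f(y^\star+y)-f(y^\star)-\langle\nabla f(y^\star),y\rangle$, $e$ by $0$, and $\lambda$ by $\lambda-\lambda^\star$. Since $\nabla f(y^\star)=-D^\top\lambda^\star$, this translates the iterates and leaves both sides of~\eqref{eq::gap} unchanged. We may thus assume that $e=0$, $f(0)=0$, and $\nabla f(0)=0$. Put $\Delta=-f_{\mathrm d}(\lambda^1)$.

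\emph{Step 1: A representation of $f$.}
We use the following fact~\cite[Theorem~18.15]{Bauschke}. A convex function $F$ with $\Lambda$-Lipschitz gradient is a Moreau envelope,
\[
F(y)=\min_\pi\;\phi(\pi)+\tfrac\Lambda2\|y-\pi\|^2,
\]
of a proper closed convex function $\phi$. The minimum is attained at $\pi=y-\nabla F(y)/\Lambda$.

Apply this to $F=f-\frac1{2h}\|\cdot\|^2$ with $\Lambda=h-\frac1h=\frac{4\rho}{1-\rho^2}$. Substituting $\pi=\frac{1+\rho}{4\rho}a$ and $\varphi(a)=4\rho\,\phi(\pi)$ gives, for all $y$ and $a$,
\begin{equation}
\label{eq::rep}
4\rho f(y)\leq2\rho h\|y\|^2-\tfrac{4\rho}{1-\rho}\langle a,y\rangle+\tfrac h2\|a\|^2+\varphi(a).
\end{equation}
Equality holds at $a=(1+\rho)y-(1-\rho)\nabla f(y)$. There, the optimality condition in $a$ reads
\begin{equation}
\label{eq::subgrad}
(1+\rho)\nabla f(y)-(1-\rho)y\in\partial\varphi(a).
\end{equation}
Taking $y=0$ shows that $\varphi(0)=0$ and $0\in\partial\varphi(0)$. Hence $\varphi\geq0$ and $\varphi^*\geq0$.

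\emph{Step 2: An identity for the dual gap.}
Define $g_j=\nabla f(y^j)$, $\bar g_j=-D^\top\lambda^j$, $s_j=\bar y^j+\bar g_j$, and $r_j=y^j-g_j$. The optimality conditions of Steps~1) and~2) of Algorithm~\ref{alg::solver} give
\begin{equation}
\label{eq::waves}
s_j=y^j+g_j,\qquad r_j=\bar y^{j+1}-\bar g_{j+1}.
\end{equation}
Since $\bar y^{j+1}\in\ker D$ is orthogonal to $\bar g_{j+1}$, we have $\|r_j\|=\|s_{j+1}\|$. The initialization gives $y^1=\bar y^1$ and $g_1=\bar g_1\perp\ker D$. Let
\begin{align*}
a_j&=\rho s_j+r_j=(1+\rho)y^j-(1-\rho)g_j,\\
b_j&=\rho s_j-r_j=(1+\rho)g_j-(1-\rho)y^j,
\end{align*}
and write $\varphi_j=\varphi(a_j)$ and $\varphi_j^*=\varphi^*(b_j)$. By~\eqref{eq::subgrad},
\begin{equation}
\label{eq::dissipation}
\varphi_j+\varphi_j^*=\langle a_j,b_j\rangle=\rho^2\|s_j\|^2-\|r_j\|^2 .
\end{equation}
Multiplying by $c_j$ and summing yields
\begin{equation}
\label{eq::telescope}
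c\|s_{\ell+1}\|^2+\sum_{j=1}^\ell c_j(\varphi_j+\varphi_j^*)=\|s_1\|^2 .
\end{equation}
The equality case of~\eqref{eq::rep} at $y^1=(s_1+r_1)/2$ expands to
\[
4\rho f(y^1)=\tfrac{1-\rho}2\big(\rho\|s_1\|^2+\|r_1\|^2\big)+\varphi_1 .
\]
Moreover, $\Delta=\langle y^1,g_1\rangle-f(y^1)$ and $4\langle y^1,g_1\rangle=\|s_1\|^2-\|r_1\|^2$. Therefore,
\[
4\rho\Delta=\tfrac{1+\rho}2\big(\rho\|s_1\|^2-\|r_1\|^2\big)-\varphi_1 .
\]
Eliminating $\|r_1\|^2$ by~\eqref{eq::dissipation} gives
\begin{equation}
\label{eq::initial}
\frac{8\Delta}{1-\rho^2}=\|s_1\|^2-\frac{\varphi_1}{\rho(1+\rho)}+\frac{\varphi_1^*}{\rho(1-\rho)} .
\end{equation}
Introduce the positive weights $\alpha_j=\beta_j=c_j$ for $j\geq2$ and
\[
\alpha_1=c_1-\frac1{\rho(1+\rho)},\qquad\beta_1=c_1+\frac1{\rho(1-\rho)} .
\]
Their sums over $j=1,\ldots,\ell$ satisfy $W_a\leq W$ and $W_b=W+\frac1{\rho(1-\rho)}$, respectively. With $S_a=\sum_j\alpha_j\varphi_j$ and $S_b=\sum_j\beta_j\varphi_j^*$, equations~\eqref{eq::telescope} and~\eqref{eq::initial} combine to
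\begin{equation}
\label{eq::energy}
\frac{8\Delta}{1-\rho^2}=c\|s_{\ell+1}\|^2+S_a+S_b .
\end{equation}

\emph{Step 3: The weighted sums.}
Define $\mathsf a=\rho\sum_j\alpha_ja_j$, $\mathsf b=\rho\sum_j\beta_jb_j$, $v=c\,s_{\ell+1}$, and
\[
Y=W\hat y^\ell,\qquad Z=\sum_{j=1}^\ell c_j\bar g_{j+1}+\frac{2g_1}{1-\rho^2}.
\]
Then $Y\in\ker D$ and $\langle Y,Z\rangle=0$. Since $\rho^2c_j=c_{j-1}$,
\[
\rho\sum_jc_j(\rho s_j\pm r_j)=s_1-v+\sum_jc_j(s_{j+1}\pm\rho r_j).
\]
By~\eqref{eq::waves}, $s_{j+1}\pm\rho r_j=(1\pm\rho)\bar y^{j+1}+(1\mp\rho)\bar g_{j+1}$. The corrections in $\alpha_1$ and $\beta_1$ combine with $s_1$ according to
\[
s_1-\frac{a_1}{1+\rho}=\frac{2g_1}{1+\rho},\qquad s_1+\frac{b_1}{1-\rho}=\frac{2g_1}{1-\rho}.
\]
Consequently,
\begin{align*}
\mathsf a&=(1+\rho)Y+(1-\rho)Z-v,\\
\mathsf b&=(1-\rho)Y+(1+\rho)Z-v=\mathsf a-2\rho(Y-Z).
\end{align*}
Solving the first equation for $v$ and expanding gives the identity
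\begin{multline}
\label{eq::identity}
\|v\|^2+\tfrac{1-\rho}\rho\langle\mathsf a,\mathsf b\rangle
=(1+\rho)^2\|Y\|^2-4\langle\mathsf a,Y\rangle\\
+\tfrac1\rho\|\mathsf a\|^2+(1-\rho)^2\|Z\|^2 .
\end{multline}

\emph{Step 4: The bound.}
Let
\[
a'=\frac{2\mathsf a}{(1+\rho)W}=\sum_j\frac{2\rho\,\alpha_j}{(1+\rho)W}\,a_j .
\]
The coefficients are positive and sum to at most one, and $\varphi(0)=0$. Jensen's inequality thus gives $\varphi(a')\leq\frac{2\rho}{(1+\rho)W}S_a$. Insert $y=Y/W$ and $a=a'$ into~\eqref{eq::rep}, multiply by $(1-\rho^2)W^2/(2\rho)$, and use~\eqref{eq::identity}. This yields
\begin{align*}
&2(1-\rho^2)W^2f(\hat y^\ell)\\
&\quad\leq(1+\rho)^2\|Y\|^2-4\langle\mathsf a,Y\rangle+\tfrac1\rho\|\mathsf a\|^2+(1-\rho)WS_a\\
&\quad\leq\|v\|^2+\tfrac{1-\rho}\rho\langle\mathsf a,\mathsf b\rangle+(1-\rho)WS_a .
\end{align*}
The Fenchel--Young inequalities $\langle a_j,b_k\rangle\leq\varphi_j+\varphi_k^*$ imply
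\[
\langle\mathsf a,\mathsf b\rangle\leq\rho^2(W_bS_a+W_aS_b).
\]
The resulting coefficient of $S_a$ is
\[
(1-\rho)(W+\rho W_b)=(1-\rho^2)W+1=c .
\]
The coefficient of $S_b\geq0$ is $\rho(1-\rho)W_a\leq c$. By~\eqref{eq::energy},
\[
2(1-\rho^2)W^2f(\hat y^\ell)\leq\frac{8c\Delta}{1-\rho^2}.
\]
Hence $f(\hat y^\ell)\leq4c\Delta/(c-1)^2$, which is~\eqref{eq::gap} because $c=e^{2\ell\theta}$. The last claim of the theorem follows from $1+1/\sinh^2=\coth^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm::main}}
\label{app::main}

Let $J(x_0,y)=L^{\mathrm x}(x_0)+f(y)$ and $J_t=J(x(t),y(t))$. Step~1) of Algorithm~\ref{alg::mpc} ensures $f_{\mathrm d}(\lambda^1)\geq0$, and Step~3) can only lower $f$. Theorem~\ref{thm::solver} therefore gives
\begin{equation}
\label{eq::plancost}
f(y(t))\leq\gamma^2\big(V(x(t))-L^{\mathrm x}(x(t))\big).
\end{equation}
Since $\gamma>1$, \eqref{eq::plancost} and~\eqref{eq::Vbounds} imply
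\begin{equation}
\label{eq::Jbounds}
\|x(t)\|_Q^2\leq J_t\leq\gamma^2V(x(t))\leq\gamma^2p\|x(t)\|_Q^2 .
\end{equation}
Let $J_t^+$ be the cost of the shift~\eqref{eq::shift} of $y(t)$ with $\omega=0$, which starts at $Ax(t)+Bu(t)$. By Assumption~\ref{ass::terminal} and~\eqref{eq::curvature}, $L(x_N,Kx_N)+\|A_Kx_N\|_P^2\leq\|x_N\|_P^2$. Thus
\begin{equation}
\label{eq::shiftcost}
J_t^+\leq J_t-L(x(t),u(t))\leq f(y(t)).
\end{equation}

\emph{Part a).} In the nominal loop, $V(x(t+1))\leq J_t^+$. Together with~\eqref{eq::shiftcost}, \eqref{eq::plancost}, and $L^{\mathrm x}(x)\geq\|x\|_Q^2$, this proves~\eqref{eq::descent}. Since $\gamma^2/(\gamma^2-1)=\cosh^2(\bar\ell\theta)$, the right-hand side of~\eqref{eq::descent} is smaller than $V(x(t))$ exactly when $V(x(t))<\cosh^2(\bar\ell\theta)\|x(t)\|_Q^2$. By~\eqref{eq::Vbounds}, it is at most $\gamma^2(1-1/p)V(x(t))$. This factor is below one if and only if $p<\cosh^2(\bar\ell\theta)$, which is~\eqref{eq::threshold}. Exponential stability then follows from~\eqref{eq::Vbounds}.

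\emph{Part b).} As a function of $\mathbf z=\col(x_0,y)$, the cost $J$ is nonnegative and satisfies $\nabla^2J\preceq2\widetilde H$, where $\widetilde H=\diag(\widetilde Q,\widetilde R,\ldots,\widetilde Q,\widetilde R,P)$. For every direction $\mathbf d$ and every real $\tau$,
\[
0\leq J(\mathbf z+\tau\mathbf d)\leq J(\mathbf z)+\tau\langle\nabla J(\mathbf z),\mathbf d\rangle+\tau^2\|\mathbf d\|_{\widetilde H}^2 .
\]
The right-hand side is nonnegative for all $\tau$, so $|\langle\nabla J(\mathbf z),\mathbf d\rangle|\leq2\sqrt{J(\mathbf z)}\|\mathbf d\|_{\widetilde H}$. Taking $\tau=1$ gives
\[
\sqrt{J(\mathbf z+\mathbf d)}\leq\sqrt{J(\mathbf z)}+\|\mathbf d\|_{\widetilde H}.
\]
Let $\mathbf d$ be the correction $(A_K^k\omega,KA_K^k\omega)$ in~\eqref{eq::shift}. Summing the inequality of Assumption~\ref{ass::terminal} along this trajectory gives $\|\mathbf d\|_{\widetilde H}\leq\|\omega\|_P$. By~\eqref{eq::shiftcost} and~\eqref{eq::Jbounds}, $J_t^+\leq J_t-\|x(t)\|_Q^2\leq\nu^2J_t$. Step~3) therefore ensures
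\[
\sqrt{J_{t+1}}\leq\nu\sqrt{J_t}+\|\omega(t)\|_P .
\]
Iterating this inequality and using~\eqref{eq::Jbounds} proves the claim.

\emph{Part c).} For $\omega=0$, Step~3) and~\eqref{eq::shiftcost} give $J_{t+1}\leq J_t-L(x(t),u(t))$. The total cost is thus at most $J_0\leq\gamma^2V(x(0))$. \hfill$\square$

\section{Proof of Proposition~\ref{prop::constraints}}
\label{app::constraints}

By the definition of $P_{\mathrm{uc}}$, we have $\sum_tl(x(t),u(t))\geq\|x(0)\|_{P_{\mathrm{uc}}}^2$. Subtracting this from~\eqref{eq::cost} gives
\[
\xi\sum_{t=0}^\infty\widetilde b(x(t),u(t))\leq E(x(0)).
\]
All terms in~\eqref{eq::beta} are nonnegative, so $\xi w_r\widetilde b_r(d_r+\varsigma)\leq E(x(0))$. For $\varsigma\geq0$,
\[
\widetilde b_r(d_r+\varsigma)=\frac{\varsigma^2}{2\delta^2}+\Big(\frac2\delta-\frac1{d_r}\Big)\varsigma+\frac12+\ln\frac{d_r}\delta .
\]
The linear term is nonnegative because $\delta\leq d_r$, which proves~\eqref{eq::violation}. If $E(x(0))<\bar E$, then~\eqref{eq::violation} is impossible, so $\varsigma<0$. The last claim follows from $V(x)\leq\|x\|_P^2$. \hfill$\square$

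\section{Proof of Lemma~\ref{lem::symmetry}}
\label{app::symmetry}

Every automorphism of the tree induces a symmetry of the network if the entries of $\sigma$ are permuted along with the children. These symmetries act transitively on the relays of each level and on the gates of each level. Within such a class, equal records thus lead to equal models and equal inputs.

We prove the following claim by induction on $m=0,\ldots,\bar\ell$. After round $m$, the relays of each level $\geq m$ have equal records, and so do the gates of each level $\geq m+1$. For $m=0$ this holds because all relays and gates start at zero. Broadcasts do not affect the claim.

Consider round $m\geq1$. By the induction hypothesis, on each level $\geq m$ all relays submit the same model, and all gates submit the same model. Parametrize the coupled QP by the input sequences. The trajectory of a gate is determined by its own inputs and by its drive $([T\zeta_k]_{v,\sigma})_{k=0}^{N-1}$, and it influences no other subsystem. Minimizing the model of a gate over its own inputs leaves a convex quadratic function $\bar q$ of the drive. The minimizing trajectory depends only on the model and the drive.

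At a node $v$ of level $m$, write the drive of gate $(v,\sigma)$ as $\mathbf c_\sigma+\mathbf p$. Here $\mathbf c_\sigma$ is the contribution of the children, which is linear in $\sigma$, and $\mathbf p$ is the contribution of relay $v$. Since $\Sigma=-\Sigma$, we have $\sum_\sigma\mathbf c_\sigma=0$, and so
\[
\sum_{\sigma\in\Sigma}\bar q(\mathbf c_\sigma+\mathbf p)=|\Sigma|\,\bar q(\mathbf p)+\frac12\sum_{\sigma\in\Sigma}\mathbf c_\sigma^\top(\nabla^2\bar q)\,\mathbf c_\sigma .
\]
The reduced objective therefore splits into a function of the source and relay inputs on levels $<m$ and a function of the relay inputs on levels $\geq m$. The second function is strictly convex and invariant under all automorphisms of the tree. Its unique minimizer is thus constant on each level, and the relays of each level $\geq m$ receive equal vectors.

At a node of level $\geq m+1$, all children now have the same trajectory, and $\sum_j\sigma_j=0$. All gates of that level hence have the same drive and receive equal vectors. This completes the induction. The case $m=\bar\ell$ proves the lemma. \hfill$\square$

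\section{Proof of Theorem~\ref{thm::lower}}
\label{app::lower}

Write $\gamma=\coth(\bar\ell\theta)$ and $\tau=\sqrt\kappa\tanh(\bar\ell\theta)$. Define
\begin{align*}
\psi(z)&=z^2+(\kappa-1)z_+^2,\\
\chi(a,b)&=a^2+b^2+\tfrac{\kappa-1}2(a-b)_+^2,
\end{align*}
and let $\Psi(z)$ be the sum of $\psi$ over the entries of a vector $z$. These functions are convex, nonnegative, and positively homogeneous of degree two. Their square roots are therefore subadditive. Moreover,
\begin{equation}
\label{eq::gate}
\tfrac12\psi(a-b)+\tfrac12\psi(-a-b)\geq\chi(a,b),
\end{equation}
with equality if $a+b\geq0$.

Let $L_{\mathrm g}$ be the state cost of a gate, including its barrier. The ratio $L_{\mathrm g}(z)/z^2$ tends to $1+(1-\epsilon)(\kappa-1)$ as $z\to\infty$ and to $1+\epsilon(\kappa-1)$ as $z\to-\infty$. Hence there is a constant $C_0\geq0$ such that, for all $z$,
\begin{equation}
\label{eq::asymptotic}
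(1-2\epsilon)\psi(z)-C_0\leq L_{\mathrm g}(z)\leq(1+\kappa\epsilon)\psi(z)+C_0 .
\end{equation}
Let $v_m$ be the ancestor of $v_0$ on level $m$.

\emph{Step 1: The chain.}
Put $X(\eta)=\sum_{m=1}^{\bar\ell}\chi(\eta_{m-1},\eta_m)$. Since $\cosh\theta=\frac{\kappa+1}{\kappa-1}$ and $\sinh\theta=\frac{2\sqrt\kappa}{\kappa-1}$, we have for $a\geq b$
\[
\chi(a,b)=\frac{\sqrt\kappa}{\sinh\theta}\big[a(a\cosh\theta-b)+b(b\cosh\theta-a)\big].
\]
The sequences
\[
\eta_m^{\mathrm c}=\frac{\cosh((\bar\ell-m)\theta)}{\cosh(\bar\ell\theta)},\qquad
\eta_m^{\mathrm s}=\frac{\sinh((\bar\ell-m)\theta)}{\sinh(\bar\ell\theta)}
\]
start at $1$, are nonnegative and decreasing, and satisfy $\eta_{m-1}+\eta_{m+1}=2\eta_m\cosh\theta$. For both, the interior terms of $X$ cancel and the boundary term $\eta_{\bar\ell}(\eta_{\bar\ell}\cosh\theta-\eta_{\bar\ell-1})$ vanishes. Thus $X=\sqrt\kappa(\cosh\theta-\eta_1)/\sinh\theta$, which gives
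\[
X(\eta^{\mathrm c})=\tau,\qquad X(\eta^{\mathrm s})=\sqrt\kappa\coth(\bar\ell\theta)=\gamma^2\tau .
\]
By the same recurrence, the partial derivatives of $X$ with respect to the interior entries vanish at $\eta^{\mathrm s}$. Convexity and homogeneity then imply
\begin{equation}
\label{eq::chain}
X(\eta)\geq\gamma^2\tau s^2\quad\text{if }\eta_0=s\text{ and }\eta_{\bar\ell}=0 .
\end{equation}

\emph{Step 2: An upper bound on $V(x(0))$.}
Apply the input $s\eta_m^{\mathrm c}$ to relay $v_m$ at $k=0$, for $m=1,\ldots,\bar\ell$, and set all other inputs to zero. At $k=1$, the only nonzero states are $\zeta_{v_m}=s\eta_m^{\mathrm c}$ for $m=0,\ldots,\bar\ell$. At $k=2$, only gates of the nodes $v_m$ can be nonzero. Each entry of $\sigma$ equals $1$ for exactly half of $\Sigma$, so the equality case of~\eqref{eq::gate} gives $\Psi(z_2)=s^2X(\eta^{\mathrm c})$. From $k=3$ on, the state is zero. Since $N\geq3$, \eqref{eq::asymptotic} yields
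\begin{equation}
\label{eq::upper}
V(x(0))\leq\big[q+(2\bar\ell+1)\epsilon+(1+\kappa\epsilon)\tau\big]s^2+MC_0 .
\end{equation}

\emph{Step 3: A lower bound for every scheme.}
Let $\zeta=\zeta(1)$ be generated by a symmetric $\bar\ell$-round scheme. Let $\mu_m$ be the mean of $\zeta$ over the $n-1$ siblings of $v_m$, and put $\eta_m=\zeta_{v_m}-\mu_m$. The source dynamics give $\eta_0=s$, and Lemma~\ref{lem::symmetry} gives $\eta_{\bar\ell}=0$.

A node $v$ of level at least $1$ contributes
\[
\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\psi\Big(\sum_j\sigma_j\zeta_{vj}-\zeta_v\Big)
\]
to $\Psi(T\zeta)$. By Jensen's inequality, this is at least $\psi(-\zeta_v)\geq\zeta_v^2$. For $m\geq1$, the siblings of $v_m$ together thus contribute at least $(n-1)\mu_m^2$.

For $v=v_m$, split $\Sigma$ into two halves according to the sign $\pm1$ assigned to the child $v_{m-1}$. On each half, every other entry of $\sigma$ has mean $\mp1/(n-1)$, so $\sum_j\sigma_j\zeta_{vj}$ has mean $\pm\eta_{m-1}$. By Jensen's inequality and~\eqref{eq::gate}, the node $v_m$ contributes at least $\chi(\eta_{m-1},\zeta_{v_m})$. Subadditivity, the bound $\chi(0,-\mu_m)\leq\kappa\mu_m^2$, and the Cauchy--Schwarz inequality give
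\[
\chi(\eta_{m-1},\eta_m)\leq\big(1+\tfrac\kappa{n-1}\big)\big[\chi(\eta_{m-1},\zeta_{v_m})+(n-1)\mu_m^2\big].
\]
Summing over $m$ and using~\eqref{eq::chain}, we obtain
\[
\big(1+\tfrac\kappa{n-1}\big)\Psi(T\zeta)\geq\gamma^2\tau s^2 .
\]

For arbitrary gate inputs $u$ at time $1$, the next gate state is $z=T\zeta+\epsilon u$. Subadditivity and the Cauchy--Schwarz inequality again give
\[
\Psi(T\zeta)\leq(1+\kappa\epsilon^2)\big(\Psi(z)+\|u\|^2\big).
\]
Both the closed-loop cost and $V(x(1))$ contain the terms $\|u\|^2+\sum_{v,\sigma}L_{\mathrm g}(z_{v,\sigma})$ for some such $u$, and all their other terms are nonnegative. By~\eqref{eq::asymptotic}, both are at least
\begin{equation}
\label{eq::lowerbound}
\frac{(1-2\epsilon)\,\gamma^2\tau\,s^2}{(1+\kappa\epsilon^2)\big(1+\frac\kappa{n-1}\big)}-MC_0 .
\end{equation}

\emph{Step 4: Choice of the parameters.}
Let $q>0$ and $\varepsilon'>0$ be given. Choose $n$ large and $\epsilon$ small, which fixes $M$ and $C_0$, and then choose $s$ large. By~\eqref{eq::upper} and~\eqref{eq::lowerbound}, we can achieve
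\[
V(x(0))\leq(q+\tau+\varepsilon')s^2,
\]
while the closed-loop cost and $V(x(1))$ are at least $(\gamma^2\tau-\varepsilon')s^2$ for every scheme. Part~a) follows by taking $q$ and $\varepsilon'$ small.

For part~b), choose $q$ such that $\cosh^2(\bar\ell\theta)<1+\tau/q<p'$. The left inequality is equivalent to $q+\tau<\gamma^2\tau$, and the right one to $q+\tau<p'q$. Since $\|x(0)\|_Q^2=qs^2$, both claims hold for small $\varepsilon'$. \hfill$\square$

\end{document}
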